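\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Communication Efficient Secret Sharing against a\\ Limited Knowledge Adversary: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dealer stores a secret on $n$ parties, and a user recovers it from any $d\geq k$ of them in one round of downloads whose sizes are fixed in advance. An adversary reads a fixed set of $z_r$ shares and overwrites a fixed set of $z_w$ shares; $z_{ro}$ shares are read but not overwritten. Privacy must be perfect, and the error probability must vanish as the share size $\alpha$ grows. A theorem of Bitar and Jaggi states that, up to $o(\alpha)$, the largest possible secret has size $(k-z_r-z_w)\alpha$ if $k>2z_w+z_{ro}$ and size $0$ otherwise. It also gives the minimum read and communication costs for every $d$. Their proof uses flow graphs, Staircase codes and secret shared pairwise hashes.

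We give a short self-contained proof that needs none of these. The code is a single formula: each party stores masked values of one linearized polynomial, at public points and at one random point of its own. The user outputs any polynomial that explains all but $z_w$ of the responses, searching over $\binom{d}{z_w}$ sets of parties. Correctness follows from two root counts. The converse is one counting argument and one symmetrization. The same lemmas prove the companion theorem for an omniscient adversary.
\end{abstract}

\section{Introduction}
Secret sharing \cite{S79,MS81} spreads a secret over $n$ parties so that small coalitions learn nothing and any $k$ parties can recover it. When $d>k$ parties respond, the user can save bandwidth by taking only part of each share. Communication efficient secret sharing \cite{WW08} asks for the smallest such download, preferably with one code that is optimal for every $d$.

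Some parties may also return false data. If the adversary knows all the shares, each corrupted party costs two shares of capacity. Bitar and Jaggi \cite{BJ20} considered an adversary that knows only the shares it eavesdrops on. Their main theorem says that each corrupted party then costs only one share, provided that $k$ exceeds a threshold below which nothing can be stored. It also determines the optimal download. The purpose of this paper is to give a simpler proof of that theorem.

\noindent{\em Related works:} Without corruption, the minimum download was found in \cite{WW08,HLKB16}. It is attained for all $d$ at once by Staircase codes \cite{BR18} and by the codes of Huang et al.\ \cite{HLKB16}. Both re-encode coefficients of earlier polynomials into later ones and decode recursively; \cite{HLKB16} also has a scheme based on random linear codes. Mart\'inez-Pe\~nas \cite{MP17} carried the recursive construction over to rank metric codes. With corruption, the capacity for $n=k$ is that of parallel links under overwrite jamming, found by Zhang et al.\ \cite{ZKBJS15a,ZKBJS15b}. Their codes, like those of \cite{YSJL14,PRR11}, locate the corrupted parties by pairwise hashing, a relative of the check vectors of Rabin and Ben-Or \cite{RB89}. The closest work is \cite{BJ20}, which joins the two lines. It starts from a Staircase code, adds pairwise hashes for each download level, protects the hashes with a second secret sharing scheme, and decodes through a hash comparison table.

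The ingredients of our proof have known origins. Giving each layer of a share fresh keys and downloading a prefix of the layers comes from \cite{HLKB16,BR18}. Evaluating a linearized polynomial at linearly independent points is due to Gabidulin \cite{G85} and is a familiar precoding step in storage codes \cite{RKSV14}. Tompa and Woll \cite{TW89} used private random evaluation points to detect cheaters. Forming a list of candidates and pruning it with a short check appears in \cite{L04,CDFPW08,SW13}. In the converse, sorting the parties by download is from \cite{HLKB16}, and the two attacks are standard \cite{YSJL14,ZKBJS15b}.

\noindent{\em Contributions:} We prove the theorem of \cite{BJ20} for all $n$, $k$ and adversary parameters. The model is the one used there: overwriting attacks, downloads fixed in advance, and long shares with vanishing error probability (Section~\ref{sec:model}). What we add is the code~\eqref{eq:code} and its analysis. A single masked polynomial replaces the Staircase code, the hashes and the scheme that protects the hashes. The code has no recursion and no divisibility conditions, and the decoder does not need to identify the corrupted parties. No result from the literature is invoked. Besides basic facts on finite fields, we use only interpolation, the rank--nullity theorem, and the fact that a nonzero polynomial has no more roots than its degree. We do not optimize the share size or the decoding time. The following example shows the whole mechanism.

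\begin{example}
Let $n=4$ and $k=3$, and let the adversary read and overwrite one share. Work in $\K=\F_{q^v}$ with $v\geq 8$. The secret $(s_0,s_1)\in\K^2$ defines the $\F_q$-linear map $f(X)=s_0X+s_1X^q$. The eight points $x_{i1},x_{i2}$ are public and linearly independent over $\F_q$. The dealer draws $r_0,r_1,r_2$ and $x_{10},\dots,x_{40}$ uniformly from $\K$ and distributes the shares in Table~\ref{tab:example}. Each share is uniform, whatever the secret.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
 & Party 1 & Party 2 & Party 3 & Party 4\\ \hline
Private point & $x_{10}$ & $x_{20}$ & $x_{30}$ & $x_{40}$\\
Layer 0 & $f(x_{10})+r_0$ & $f(x_{20})+r_0$ & $f(x_{30})+r_0$ & $f(x_{40})+r_0$\\ \hline
Layer 1 & $f(x_{11})+r_1$ & $f(x_{21})+r_1$ & $f(x_{31})+r_1$ & $f(x_{41})+r_1$\\
Layer 2 & $f(x_{12})+r_2$ & $f(x_{22})+r_2$ & $f(x_{32})+r_2$ & $f(x_{42})+r_2$
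\end{tabular}
\caption{The code for $n=4$, $k=3$ and one share that is both read and overwritten.}
\label{tab:example}
\end{table}

A user contacting four parties downloads the first three rows and tries each triple of parties. For the triple $\{1,2,3\}$, subtracting entries of layer~1 gives the values of $f$ at the independent points $x_{21}-x_{11}$ and $x_{31}-x_{11}$. These values determine a candidate $g$. The user accepts $g$ if layer~0 minus $g(x_{i0})$ is the same for all three parties. If party~1 lies, $g$ may be wrong, but it does not depend on $x_{30}$. Acceptance requires $(f-g)(x_{30})=(f-g)(x_{20})$, which for $g\neq f$ holds for at most $q$ of the $q^v$ values of $x_{30}$. A user contacting three parties downloads layer~2 as well and tries each pair.

Apart from the first two rows, these users download $4$ and $6$ elements of $\K$ for a secret of $2$ elements. For a longer secret only public layers are added, so the cost of the first two rows becomes negligible.
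\end{example}

\section{Problem Formulation}\label{sec:model}
Fix $1\leq k\leq n$ and a prime power $q\geq n$. Logarithms are in base $q$. The secret $S$ is uniform on $\F_q^\ell$. The dealer encodes it, with private randomness, into shares $W=(W_1,\dots,W_n)$, where $W_i\in\F_q^\alpha$. We write $W_\cA=(W_i)_{i\in\cA}$.

The adversary is described by $\bz=(z_{ro},z_{wo},z_{rw})$. Independently of the secret and of the dealer's randomness, it chooses disjoint sets of at most $z_{ro}$ read-only, $z_{wo}$ write-only and $z_{rw}$ read-write parties. Put
\[
z_r=z_{ro}+z_{rw},\qquad z_w=z_{wo}+z_{rw}.
\]
A \emph{limited knowledge} adversary sees the read-only and read-write shares. It then overwrites the write-only and read-write shares, and hence the responses of those parties, with values of its choice. An \emph{omniscient} adversary does the same after seeing all the shares. An $(n,k,\bz)$ scheme is subject to the following requirements.

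\paragraph{Perfect privacy} $W_\cZ$ is independent of $S$ whenever $|\cZ|\leq z_r$.

\paragraph{Resiliency} Any $k$ unaltered shares determine $S$. Under attack, a user contacts a set $\cD$ of $d$ parties, $k\leq d\leq n$, and computes an estimate $\hat S$ from their responses. The error probability $\varepsilon$ is the maximum of $\Pr(\hat S\neq S)$ over all such sets and all attacks.

\paragraph{Communication efficiency} Party $i\in\cD$ reads $\rho_i$ symbols of its share and sends a function of them that has $q^{\beta_i}$ possible values. The positions and the function depend only on $i$ and $\cD$. We write $Y_i$ for the response computed from the unaltered share. The communication cost is $\CC(\cD)=\sum_{i\in\cD}\beta_i$ and the read cost is $\RC(\cD)=\sum_{i\in\cD}\rho_i$. Since $\beta_i\leq\rho_i\leq\alpha$,
\begin{equation}\label{eq:trivial}
\CC(\cD)\leq\RC(\cD)\leq d\alpha.
\end{equation}

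A family of schemes indexed by $\alpha\to\infty$, with $n,k,\bz,q$ fixed, is \emph{reliable} if $\varepsilon\to0$. The capacity is $C$ if every reliable family has $\ell\leq C+o(\alpha)$ and some reliable family has $\ell\geq C-o(\alpha)$. The minimum costs $\CC(d)$ and $\RC(d)$ for $|\cD|=d$ are defined in the same way, up to $o(\alpha)$, among the reliable families that achieve capacity.

These definitions spell out the conventions of \cite{BJ20}. The attacks there overwrite shares; for purely additive jamming the threshold is different \cite{ZKBJS15a}. The size of each response is fixed in advance. The hash symbols are left out of the count as negligible, whereas we count every symbol and show the $o(\alpha)$ terms.

\section{Main Results}
Both theorems are due to Bitar and Jaggi \cite{BJ20} and refer to the model of Section~\ref{sec:model}.

\noindent{\em Limited knowledge adversary:} This is the main theorem.

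\begin{theorem}\label{thm:lk}
Against a limited knowledge adversary, the capacity of $(n,k,\bz)$ schemes is, up to $o(\alpha)$,
\[
C^{\mathrm{LK}}(n,k,\bz)=\begin{cases}(k-z_r-z_w)\alpha & \text{if } k>2z_w+z_{ro},\\ 0 & \text{otherwise.}\end{cases}
\]
In the first case the minimum costs are, up to $o(\alpha)$,
\[
\RC(d)=\CC(d)=d\,\frac{(k-z_r-z_w)\alpha}{d-z_r-z_w},\qquad k\leq d\leq n.
\]
One family of codes attains the capacity and these costs for all $d$ and all sets of $d$ parties simultaneously.
\end{theorem}

To compare with the formulas in \cite{BJ20}, note that $z_r+z_w=2z_{rw}+z_{wo}+z_{ro}$.

\noindent{\em Omniscient adversary:} The companion result takes only a few more lines.

\begin{theorem}\label{thm:om}
Against an omniscient adversary, with privacy still required for any $z_r$ shares, the capacity is, up to $o(\alpha)$,
\[
C^{\mathrm{O}}(n,k,\bz)=\begin{cases}(k-z_r-2z_w)\alpha & \text{if } k>z_r+2z_w,\\ 0 & \text{otherwise.}\end{cases}
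\]
In the first case the minimum costs are, up to $o(\alpha)$,
\[
\RC(d)=\CC(d)=d\,\frac{(k-z_r-2z_w)\alpha}{d-z_r-2z_w},\qquad k\leq d\leq n.
\]
One family of codes attains all these values simultaneously, with zero error.
\end{theorem}

\section{Converses}
Fix a scheme and a contacted set $\cD$. Relabel the parties so that $\cD=\{1,\dots,d\}$ and $\beta_1\leq\dots\leq\beta_d$. A \emph{guess} of $S$ from some of the responses is a function of those responses and of independent coins.

\subsection{Two Lemmas on Guessing the Secret}

\begin{lemma}[Counting]\label{lem:count}
Let $0\leq e\leq d$ and $u=\max\{0,e-z_r\}$. A guess of $S$ from $Y_1,\dots,Y_e$ is correct with probability at most $q^{\,u\,\CC(\cD)/d-\ell}$.
\end{lemma}
\begin{proof}
Condition on the coins and on $Y_{u+1},\dots,Y_e$. These are at most $z_r$ responses, so $S$ remains uniform. The guess now has at most $q^{\beta_1+\dots+\beta_u}$ possible values, so it is correct with probability at most $q^{\beta_1+\dots+\beta_u-\ell}$. The $u$ smallest $\beta_i$ sum to at most $u\,\CC(\cD)/d$.
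\end{proof}

\begin{lemma}[Symmetrization]\label{lem:sym}
Partition $\cD$ into $\cR,\cA,\cB$. Suppose that the adversary is able to read $\cR$ while overwriting either one of $\cA$ and $\cB$. Then some guess of $S$ from $Y_\cR$ is correct with probability at least $1-2\varepsilon$.
\end{lemma}
\begin{proof}
Draw a fresh pair $(S',W')$ from the conditional distribution of $(S,W)$ given $Y_\cR$, and let $Y'$ be its responses. Then $Y'_\cR=Y_\cR$, and given this common value the two pairs are independent and identically distributed. Let $\hat S$ be the user's output on $(Y_\cR,Y_\cA,Y'_\cB)$.

The user receives this word when the dealer holds $(S,W)$ and the adversary reads $\cR$, draws a fresh pair as above, and writes its shares on $\cB$. Hence $\Pr(\hat S\neq S)\leq\varepsilon$. The user also receives this word when the dealer holds $(S',W')$ and the adversary, with $(S,W)$ as its fresh pair, writes on $\cA$. Hence $\Pr(\hat S\neq S')\leq\varepsilon$. So the guess $S'$ equals $S$ with probability at least $1-2\varepsilon$.
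\end{proof}

\subsection{Limited Knowledge Adversary}
\paragraph{Capacity}
\emph{Case 1: $k\leq 2z_w+z_{ro}$.} Take $d=k$ and partition $\cD$ with $|\cR|\leq z_{ro}$ and $|\cA|,|\cB|\leq z_w$. Lemma~\ref{lem:sym} applies. By privacy $Y_\cR$ is independent of $S$, so $1-2\varepsilon\leq q^{-\ell}$. Thus $\varepsilon\geq1/4$ unless $\ell=0$, and the capacity is $0$.

\emph{Case 2: $k>2z_w+z_{ro}$.} Since $z_w+z_{ro}\geq z_r$, we have $d>z_r+z_w$. Let the adversary overwrite the last $z_w$ shares in $\cD$ with zeros. The user's output is then a guess from $Y_1,\dots,Y_{d-z_w}$, correct with probability at least $1-\varepsilon$. Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:converse}
\ell+\log(1-\varepsilon)\leq\frac{d-z_r-z_w}{d}\,\CC(\cD).
\end{equation}
For $d=k$, \eqref{eq:trivial} and \eqref{eq:converse} yield $\ell\leq(k-z_r-z_w)\alpha-\log(1-\varepsilon)$, which is the bound on the capacity.

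\paragraph{Minimum download cost}
Substituting $\ell=(k-z_r-z_w)\alpha-o(\alpha)$ in \eqref{eq:converse} gives the lower bound on $\CC(d)$. By \eqref{eq:trivial}, it holds for $\RC(d)$ too.

\subsection{Omniscient Adversary}
Let $\cR$ be the first $\max\{0,d-2z_w\}$ parties, and split the rest of $\cD$ into $\cA$ and $\cB$ of size at most $z_w$ each. Lemmas~\ref{lem:sym} and~\ref{lem:count} give, for $\varepsilon<1/2$,
\[
\ell+\log(1-2\varepsilon)\leq\frac{\max\{0,\,d-z_r-2z_w\}}{d}\,\CC(\cD).
\]
As above, $d=k$ gives the bound on the capacity, and general $d$ gives the bounds on the costs.

\section{Achievability}
\subsection{Limited Knowledge Adversary}
Assume $k>2z_w+z_{ro}$. For every $d\geq k$ we then have
\begin{equation}\label{eq:room}
d-z_w>z_{ro}+z_w\geq z_r.
\end{equation}

\subsubsection{The code}
Choose integers $b\geq1$ and $v\geq nb$, and put $m=(k-z_r-z_w)b$ and $\K=\F_{q^v}$. Fix distinct $a_1,\dots,a_n\in\F_q$. Fix also $nb$ public points $x_{ij}\in\K$, for $1\leq i\leq n$ and $1\leq j\leq b$, that are linearly independent over $\F_q$. Let
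\[
\cL=\big\{s_0X+s_1X^q+\dots+s_{m-1}X^{q^{m-1}} : s_0,\dots,s_{m-1}\in\K\big\},\qquad
\cP=\{p\in\K[X] : \deg p<z_r\},
\]
where $\cP=\{0\}$ if $z_r=0$. Each member of $\cL$ is an $\F_q$-linear map on $\K$. Each nonzero member is a nonconstant polynomial of degree at most $q^{m-1}$.

The secret is a polynomial $f\in\cL$. The dealer draws masks $r_0,\dots,r_b\in\cP$ and private points $x_{10},\dots,x_{n0}\in\K$, uniformly and independently, and computes
\begin{equation}\label{eq:code}
\boxed{\,w_{ij}=f(x_{ij})+r_j(a_i)\,},\qquad 1\leq i\leq n,\quad 0\leq j\leq b.
\end{equation}
Party $i$ stores $(x_{i0},w_{i0},w_{i1},\dots,w_{ib})$. The symbols $w_{1j},\dots,w_{nj}$ form \emph{layer} $j$.

When $d$ parties are contacted, each reads and sends the prefix $(x_{i0},w_{i0},\dots,w_{ic})$ of its share, where
\[
c=\left\lceil\frac{m}{d-z_r-z_w}\right\rceil\leq b.
\]
Mark the received values with hats, and put $\hat x_{ij}=x_{ij}$ for $j\geq1$. Say that $g\in\cL$ \emph{fits layer $j$ on} $\cT\subseteq\cD$ if there is $p\in\cP$ such that
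\begin{equation}\label{eq:fit}
\hat w_{ij}=g(\hat x_{ij})+p(a_i)\qquad\text{for all } i\in\cT.
\end{equation}
The user outputs any $g$ that fits all the layers $0,\dots,c$ on some set $\cT$ of $d-z_w$ contacted parties. For each $\cT$ this is a linear system over $\K$. An output always exists, because $f$ fits on any $d-z_w$ uncorrupted parties.

\subsubsection{Privacy and resiliency}
Let $|\cZ|\leq z_r$. By interpolation, $(r_j(a_i))_{i\in\cZ}$ is uniform for each $j$. The masks are independent of each other, of $f$ and of the private points. So the shares in $\cZ$ are jointly uniform whatever $f$ is, and privacy is perfect.

Resiliency rests on two root counts. The first shows that the public layers leave at most one candidate for each set of parties.

\begin{lemma}\label{lem:unique}
Suppose that $(|\cT|-z_r)c\geq m$. Whatever values are received, at most one $g\in\cL$ fits layers $1,\dots,c$ on $\cT$.
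\end{lemma}
\begin{proof}
Let $h\in\cL$ be the difference of two such polynomials. Subtracting their equations~\eqref{eq:fit} gives $p_1,\dots,p_c\in\cP$ with $h(x_{ij})=p_j(a_i)$ for $i\in\cT$ and $1\leq j\leq c$. These points $x_{ij}$ span an $\F_q$-space $V$ of dimension $|\cT|c$. Since $a_i\in\F_q$, the image $h(V)$ lies in the $\F_q$-span of the $z_rc$ coefficients of $p_1,\dots,p_c$. The kernel of $h$ therefore has dimension at least $(|\cT|-z_r)c\geq m$. So $h$ has at least $q^m$ roots, which forces $h=0$.
\end{proof}

In particular, taking $|\cT|=k$ and $c=b$ shows that any $k$ unaltered shares determine $f$. The second count shows that the private layer rejects a wrong candidate.

\begin{lemma}\label{lem:check}
For every secret $f$, every contacted set and every limited knowledge attack, the user errs with probability at most $\binom{d}{z_w}q^{m-1-v}$.
\end{lemma}
\begin{proof}
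Fix the adversary's coins and a set $\cT\subseteq\cD$ of size $d-z_w$. The adversary reads or overwrites at most $z_{ro}+z_w$ parties in total. By~\eqref{eq:room}, some party $i\in\cT$ is neither read nor overwritten. Condition on all the dealer's random choices except $x_{i0}$, which stays uniform on $\K$. The only stored symbols that depend on $x_{i0}$ are $x_{i0}$ and $w_{i0}$. The adversary sees neither, so every other received symbol is now fixed.

By Lemma~\ref{lem:unique}, at most one $g$ fits layers $1,\dots,c$ on $\cT$, and this $g$ is now fixed. Suppose that it exists and that $g\neq f$. By~\eqref{eq:room}, $\cT\setminus\{i\}$ has at least $z_r$ members. So at most one $p\in\cP$ satisfies their equations~\eqref{eq:fit} in layer~$0$, and this $p$ is fixed too. For $g$ to fit layer~$0$ on $\cT$, such a $p$ must exist and satisfy the equation of party $i$, that is,
\[
(f-g)(x_{i0})=p(a_i)-r_0(a_i).
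\]
The right side is a constant, and $f-g$ is a nonconstant polynomial of degree at most $q^{m-1}$. The equation thus holds with probability at most $q^{m-1}/q^v$. A union bound over the $\binom{d}{z_w}$ sets $\cT$ finishes the proof.
\end{proof}

\subsubsection{Rate analysis}
Counted in symbols of $\F_q$, a share has size $(b+2)v$, the secret has size $\ell=mv$, and each contacted party reads and sends $(c+2)v$ symbols. Given a large $\alpha$, take
\[
b=\lfloor\alpha^{1/3}\rfloor,\qquad v=\lfloor\alpha/(b+2)\rfloor,
\]
and pad the shares with zeros to length $\alpha$. Then $v\sim\alpha^{2/3}$ and $bv=\alpha-o(\alpha)$. In particular $v\geq nb$ for large $\alpha$, and $v-m\to\infty$, so Lemma~\ref{lem:check} gives $\varepsilon\to0$. Moreover, for every contacted set,
\[
\ell=(k-z_r-z_w)\alpha-o(\alpha),\qquad
\RC(\cD)=\CC(\cD)=d(c+2)v\leq\frac{d\,\ell}{d-z_r-z_w}+3dv.
\]
The term $3dv$ is $o(\alpha)$, and the shares do not depend on $d$. This matches the converse and proves Theorem~\ref{thm:lk}.

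\subsection{Omniscient Adversary}
Assume $k>z_r+2z_w$. Use the same code and decoder, without layer~$0$ and the private points, and with
\[
m=(k-z_r-2z_w)b,\qquad c=\left\lceil\frac{m}{d-z_r-2z_w}\right\rceil.
\]
Suppose that $g$ fits layers $1,\dots,c$ on a set of $d-z_w$ parties. At least $d-2z_w$ of them are uncorrupted, and on these $f$ fits as well. Lemma~\ref{lem:unique} gives $g=f$, so the user never errs. Privacy and the rate analysis are as before, with $2z_w$ in place of $z_w$. This proves Theorem~\ref{thm:om}.

\section{Conclusion}
We reproved the capacity and the minimum read and communication costs found in \cite{BJ20}, for long shares, overwriting attacks and downloads fixed in advance. In the code~\eqref{eq:code}, the masks give privacy, the public points give at most one candidate for each set of $d-z_w$ parties, and the private points reject the wrong candidates. The threshold $k>2z_w+z_{ro}$ says exactly that every such set contains a party that the adversary neither reads nor overwrites.

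\noindent{\em Open problem:} Our decoder may solve as many as $\binom{d}{z_w}$ linear systems. We do not know whether the same code can be decoded in time polynomial in both $n$ and $\alpha$ for all parameters in Theorem~\ref{thm:lk}.

\end{document}
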